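# A Simpler Analysis of Markov Chain Seeding for Spherical k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SPKM-MCMC algorithm of (Pratap et al., 2018) seeds *Spherical k-means* with short Markov chains. Its expected cost is at most $4(\log k+2)$ times the optimum, plus $\epsilon$ times the angular variance. The known proof compares the algorithm with exact adaptive sampling and then quotes the guarantee of the latter. In this work, we show that no comparison is needed. For the shifted dissimilarity $3/2-\langle \mathbf x,\mathbf c\rangle$ of the published theorem, the cost bound has a two-line proof. We also give a short proof from first principles that covers $\alpha-\langle \mathbf x,\mathbf c\rangle$ for every $\alpha\ge1$, including the ordinary cosine dissimilarity. It rests on one observation: stopping the chain early only adds a fixed slack to the denominator of the sampling probabilities. The proof keeps the original constants and allows shorter chains.

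**Keywords:** Spherical k-means; Seeding; Markov chain; Potential function.

## 1. Introduction

*Spherical k-means* groups unit vectors around $k$ centers according to cosine similarity. The standard algorithm (Dhillon and Modha, 2001) picks $k$ seeds and refines them iteratively, so its result depends on the quality of the seeds.

### 1.1. Initial seeding for Spherical k-means

Following *k-means++* (Arthur and Vassilvitskii, 2007), (Endo and Miyamoto, 2015) draw each seed with probability proportional to its dissimilarity from the earlier ones. This takes $k$ passes over the data. (Pratap et al., 2018) reduce it to one pass by using the Markov chain of (Bachem et al., 2016). Both spherical algorithms use a shifted dissimilarity $\alpha-\langle\mathbf x,\mathbf c\rangle$, and Note 3 of (Pratap et al., 2018) fixes $\alpha=3/2$ for both the sampling and the cost. The ordinary cosine dissimilarity corresponds to $\alpha=1$.

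### 1.2. Our contribution

We give two independent proofs of the main theorem of (Pratap et al., 2018).

- The first proves the cost bound as published, with $\alpha=3/2$, in two lines. It shows that this bound holds for any choice of centers.
- The second works for all $\alpha\ge1$. It includes $\alpha=1$, where the bound does depend on how the centers are sampled. It consists of three short lemmas and quotes no result on clustering or Markov chains.

Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Logarithms are natural. The cost $\Phi^{(\alpha)}$ and the angular variance $\mathrm{AV}$ are defined in Section 2.

**Theorem 1** *Let $\mathcal X$ consist of $n$ unit vectors in $\mathbb R^d$, and let $k\ge1$, $\epsilon\in(0,1)$ and $\alpha\ge1$. For every positive integer $m\ge 4H_{k-1}/\epsilon$, Algorithm 1 runs in time $O(nd+mk^2d)$ and its output $\mathbf C$ satisfies*

$$\mathbb E[\Phi^{(\alpha)}_{\mathbf C}(\mathcal X)]\le 4(1+H_{k-1})\,\Phi^{(\alpha)}_{\mathrm{OPT}}(\mathcal X)+\epsilon\,\mathrm{AV}(\mathcal X).$$

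*In particular, for $m=1+\frac4\epsilon\log\frac{4k}\epsilon$, rounded either way, the time is $O(nd+\frac1\epsilon k^2d\log\frac k\epsilon)$ and*

$$\mathbb E[\Phi^{(\alpha)}_{\mathbf C}(\mathcal X)]\le 4(\log k+2)\,\Phi^{(\alpha)}_{\mathrm{OPT}}(\mathcal X)+\epsilon\,\mathrm{AV}(\mathcal X).\tag{1}$$

**Remark 1** *The second part with $\alpha=3/2$ is Theorem 1 of (Pratap et al., 2018). The first part shows that the chain length needs no $\log\frac1\epsilon$ term.*

### 1.3. Comparison with earlier proofs

The proof of (Pratap et al., 2018) follows (Bachem et al., 2016) and has four layers:

1. a total variation bound for the chain, quoted from (Cai, 2000);
2. a case split, according to whether the cost is already small or the chain has mixed;
3. an induction that compares the approximate and exact processes through three recursively defined quantities (their Lemma 7, whose proof is deferred);
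4. the guarantee of exact sampling, quoted from (Endo and Miyamoto, 2015).

To follow this route at $\alpha=1$, one needs a k-means++ bound with leading constant at most $4$. The constants $8$ of (Arthur and Vassilvitskii, 2007) and $5$ of (Makarychev et al., 2020) are too large. The recent bound $2.619(1+H_{k-1})$ of (Kaplan and Naori, 2026) suffices, as does the exact ratio found by (Reddy, 2026).

Our first proof uses none of these layers. Our second proof replaces layer 1 by a pointwise inequality (Lemma 2) and removes layers 2 and 3. What remains is an argument for layer 4, given in full, which absorbs the error of the chain as one extra summand.

Its ingredients have the following sources. The minorization in Lemma 2 is the classical way to analyze an independence sampler; see (Mengersen and Tweedie, 1996) and (Liu, 1996). The potential in Lemma 4 is that of (Dasgupta, 2013). Capping the weights in a cluster, and letting only the capped part *settle* it, is the balancing method of (Kaplan and Naori, 2026), which builds on (Kaplan et al., 2023). Our Lemma 3 is a version of their construction with the weaker constant $4$, for which a single variance estimate is enough. Finally, (Shah et al., 2025) also apply a potential argument directly to an inexact sampler, namely a fixed mixture of exact and uniform sampling.

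**Organization of the paper:** Section 2 fixes the notation and recalls the algorithm. Section 3 contains the proofs. Section 4 gives a consequence for Euclidean k-means, and Section 5 concludes.

## 2. Background

### 2.1. Spherical k-means clustering

For $\mathbf x,\mathbf c\in\mathbb R^d$, let $\mathrm d(\mathbf x,\mathbf c)=\frac12\|\mathbf x-\mathbf c\|^2$. On unit vectors this equals $1-\langle\mathbf x,\mathbf c\rangle$. For $\pi\subseteq\mathcal X$ and a nonempty set of centers $\mathbf C$, put

$$\mathrm d(\mathbf x,\mathbf C)=\min_{\mathbf c\in\mathbf C}\mathrm d(\mathbf x,\mathbf c),\qquad \Phi_{\mathbf C}(\pi)=\sum_{\mathbf x\in\pi}\mathrm d(\mathbf x,\mathbf C).$$

Let $\Phi_{\mathrm{OPT}}(\mathcal X)$ be the least cost attained by $k$ unit vectors. The *angular variance* is

$$\mathrm{AV}(\mathcal X)=n-\sum_{\mathbf x\in\mathcal X}\langle\mathbf x,\mathrm{FM}(\mathcal X)\rangle=\Phi_{\mathrm{FM}(\mathcal X)}(\mathcal X).$$

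Here the *Fisher-mean* $\mathrm{FM}(\mathcal X)$ is the unit vector in the direction of $\sum_{\mathbf x}\mathbf x$, or any unit vector if this sum is zero.

Let $\pi$ have centroid $\mu$, and write $\phi(\pi)=\Phi_\mu(\pi)$, with $\phi(\emptyset)=0$. Expanding the squares gives

$$\Phi_{\mathbf c}(\pi)=\phi(\pi)+|\pi|\,\mathrm d(\mathbf c,\mu).\tag{2}$$

Thus every single center costs at least $\phi(\pi)$, and a uniformly random center from $\pi$ costs $2\phi(\pi)$ in expectation.

### 2.2. The shifted dissimilarity

On unit vectors, let $\mathrm d^{(\alpha)}(\mathbf x,\mathbf c)=\alpha-\langle\mathbf x,\mathbf c\rangle$, and let $\Phi^{(\alpha)}$ be the corresponding cost. In this paper, a symbol without a superscript always refers to $\alpha=1$. With $\sigma=(\alpha-1)n$, we have

$$\Phi^{(\alpha)}_{\mathbf C}(\mathcal X)=\sigma+\Phi_{\mathbf C}(\mathcal X),\qquad \Phi^{(\alpha)}_{\mathrm{OPT}}(\mathcal X)=\sigma+\Phi_{\mathrm{OPT}}(\mathcal X).\tag{3}$$

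### 2.3. SPKM-MCMC (Pratap et al., 2018)

**Algorithm 1:** Markov chain seeding with chain length $m$.

1. Draw $\mathbf c_1$ uniformly from $\mathcal X$. Set $\mathbf C=\{\mathbf c_1\}$ and
$$q(\mathbf x)=\frac{\mathrm d^{(\alpha)}(\mathbf x,\mathbf c_1)}{2\Phi^{(\alpha)}_{\mathbf c_1}(\mathcal X)}+\frac1{2n}.$$
2. Repeat the following $k-1$ times, and then return $\mathbf C$.
   - Draw $\mathbf x\sim q$.
   - For $m-1$ steps, draw $\mathbf y\sim q$ and replace $\mathbf x$ by $\mathbf y$ with probability $\min\left\{1,\frac{\mathrm d^{(\alpha)}(\mathbf y,\mathbf C)\,q(\mathbf x)}{\mathrm d^{(\alpha)}(\mathbf x,\mathbf C)\,q(\mathbf y)}\right\}$.
   - Add $\mathbf x$ to $\mathbf C$.

A proposal is accepted when the denominator vanishes, which can happen only for $\alpha=1$. We assume that the data points do not all coincide, since otherwise $\mathbf c_1$ is already optimal.

## 3. Our results – analyzing the seeding directly

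### 3.1. The published bound in two lines

Let $\alpha=3/2$. Every dissimilarity between unit vectors lies in $[\frac12,\frac52]$. Hence every nonempty set $\mathbf C$ of unit vectors satisfies

$$\Phi^{(3/2)}_{\mathbf C}(\mathcal X)\le\frac{5n}2\le5\,\Phi^{(3/2)}_{\mathrm{OPT}}(\mathcal X).$$

Since $5<4(\log k+2)$ and $\mathrm{AV}(\mathcal X)\ge0$, Inequality 1 follows. ■

Together with the running time count at the end of Subsection 3.2, this proves the published theorem. The argument gives nothing at $\alpha=1$, where the optimum can be zero.

### 3.2. A proof for every $\alpha\ge1$

**Intuition:** Adaptive sampling wastes a center when it draws from a cluster that is already well served. The usual analysis pays $H_{k-1}$ for each unit of such wasteful weight. We show that a chain of length $m$ does at least as well as exact sampling with $2\Phi^{(\alpha)}_{\mathbf c_1}(\mathcal X)/m$ additional units of wasteful weight. The shift contributes $\sigma$ more units. Both are then paid for at the same rate.

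**Lemma 2** *Given the centers $\mathbf C$ chosen so far, Algorithm 1 chooses $\mathbf x$ next with probability at least*

$$\frac{\mathrm d(\mathbf x,\mathbf C)}{\Phi_{\mathbf C}(\mathcal X)+\eta},\qquad\text{where }\ \eta=\sigma+\frac2m\Phi^{(\alpha)}_{\mathbf c_1}(\mathcal X).$$

**Proof** Write $w(\mathbf x)=\mathrm d^{(\alpha)}(\mathbf x,\mathbf C)$, $W=\sum_{\mathbf x}w(\mathbf x)$ and $M=2\Phi^{(\alpha)}_{\mathbf c_1}(\mathcal X)$. There is nothing to prove if $W=0$. Otherwise put $p=w/W$ and $\theta=W/M$. Since $\mathbf c_1\in\mathbf C$, we have $q\ge w/M=\theta p$.

The transition matrix $K$ of the chain satisfies

$$p(\mathbf x)K(\mathbf x,\mathbf y)=\min\{p(\mathbf x)q(\mathbf y),\,p(\mathbf y)q(\mathbf x)\}\qquad(\mathbf x\ne\mathbf y).$$

The right side is symmetric, so $pK=p$. It is also at least $\theta p(\mathbf x)p(\mathbf y)$, so $K(\mathbf x,\mathbf y)\ge\theta p(\mathbf y)$. (If $\mathbf x=\mathbf y$ or $p(\mathbf x)=0$, use $K(\mathbf x,\mathbf y)\ge q(\mathbf y)$ instead.)

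Suppose the current state has law $tp+\lambda$, where $\lambda\ge0$ has total mass $1-t$. Then the next state has law at least $tp+(1-t)\theta p$. The first state has law $q\ge\theta p$, so by induction the $m$-th state has law at least

$$\big(1-(1-\theta)^m\big)\,p\ \ge\ \frac{m\theta}{1+m\theta}\,p\ =\ \frac{w}{W+M/m}.$$

Here we used $(1-\theta)^m\le e^{-m\theta}\le1/(1+m\theta)$. Finally, $w(\mathbf x)\ge\mathrm d(\mathbf x,\mathbf C)$ and $W+M/m=\Phi_{\mathbf C}(\mathcal X)+\eta$. ■

The next lemma says that, after discarding $4\phi(\pi)$ units of the weight of a cluster, a draw from the remaining weight is a good center for it.

**Lemma 3** *Let $\pi\subseteq\mathcal X$, and suppose that $e=\Phi_{\mathbf C}(\pi)-4\phi(\pi)>0$. Then there is a probability distribution $\rho$ on $\pi$ such that*

$$e\,\rho(\mathbf x)\le\mathrm d(\mathbf x,\mathbf C)\ \text{ for all }\mathbf x\in\pi,\qquad \mathbb E_{\mathbf x\sim\rho}[\Phi_{\mathbf x}(\pi)]\le4\phi(\pi).$$

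**Proof** Let $a=\Phi_{\mathbf C}(\pi)$ and $s(\mathbf x)=\sqrt{\mathrm d(\mathbf x,\mathbf C)}$, and let $\bar s$ be the mean of $s$ over $\pi$. The mean minimizes the sum of squared deviations, so the Euclidean triangle inequality gives

$$V:=a-|\pi|\bar s^2=\sum_{\mathbf x\in\pi}(s(\mathbf x)-\bar s)^2\le\sum_{\mathbf x\in\pi}(s(\mathbf x)-s(\mu))^2\le\phi(\pi)<\frac a4.$$

Define the capped weights $g=\min\{s^2,2\bar s^2\}$, and let $G$ be their sum over $\pi$. From $s^2\le2\bar s^2+2(s-\bar s)^2$ we get $g\ge s^2-2(s-\bar s)^2$. Hence $G\ge a-2V\ge e$, and the distribution $\rho=g/G$ satisfies $e\rho\le g\le s^2$.

Since $V<a/4$, we also have $G\ge a-2V\ge\frac23(a-V)=\frac23|\pi|\bar s^2$. Thus $\rho\le3/|\pi|$, and Equation 2 gives $\mathbb E_{\mathbf x\sim\rho}[\Phi_{\mathbf x}(\pi)]\le\phi(\pi)+3\phi(\pi)$. ■

We now follow the whole run. The only property of the chain that we use is Lemma 2.

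**Lemma 4** *The output of Algorithm 1 satisfies*

$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)]\le4(1+H_{k-1})\,\Phi_{\mathrm{OPT}}(\mathcal X)+H_{k-1}\,\mathbb E[\eta].$$

**Proof** Fix an optimal partition $\pi_1,\dots,\pi_k$, allowing empty parts. By Equation 2, $\sum_i\phi(\pi_i)\le\Phi_{\mathrm{OPT}}(\mathcal X)$.

Each cluster starts *open*, with *budget* $b_i=4\phi(\pi_i)$. It may later be *settled* by a chosen center $\mathbf x$, and from then on its budget is $b_i=\Phi_{\mathbf x}(\pi_i)$. Its *excess* with respect to the current centers is $e_i=\max\{\Phi_{\mathbf C}(\pi_i)-b_i,0\}$. The excess is zero once the cluster is settled, and it never increases. With $B=\sum_ib_i$ and $R=\sum_ie_i$, we have

$$R\le\Phi_{\mathbf C}(\mathcal X)\le B+R.\tag{4}$$

*Settling.* The first center settles its own cluster. Before each later draw, let $Z=\Phi_{\mathbf C}(\mathcal X)+\eta$, and take $\rho_i$ from Lemma 3 for every cluster with $e_i>0$. By Lemmas 2 and 3, a point $\mathbf x$ of such a cluster is drawn with probability at least $e_i\rho_i(\mathbf x)/Z$. By tossing an extra coin, used only in the analysis, we arrange that $\mathbf x$ is drawn *and settles $\pi_i$* with exactly this probability. No other outcome settles a cluster.

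Thus $\pi_i$ is settled with probability $e_i/Z$, by a point with law $\rho_i$. Given that this happens, its new budget has mean at most its old budget $4\phi(\pi_i)$. The same holds for the first center, where the mean is $2\phi(\pi_i)$. Therefore, after any fixed number of draws,

$$\mathbb E[B]\le4\,\Phi_{\mathrm{OPT}}(\mathcal X).\tag{5}$$

*The potential.* Let $u$ be the number of open clusters and $r$ the number of remaining draws. Each draw settles at most one cluster, so $u\ge r$. Define

$$\Psi=(u-r)\,\frac Ru,$$

with $\Psi=0$ if $u=0$. Then $\Psi=0$ after the first center, and $\Psi=R$ at the end. Condition on the history before a later draw, and consider its two possible outcomes.

- *A cluster is settled.* Given this, it is $\pi_i$ with probability $e_i/R$. By Cauchy–Schwarz, $R$ falls in expectation by at least $\sum_ie_i^2/R\ge R/u$. Also $u$ falls by one and $u-r$ is unchanged. So $\Psi$ does not increase in expectation. (If $u=1$, it remains $0$.)
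- *No cluster is settled.* By Inequality 4, this has probability $1-R/Z\le(B+\eta)/Z$. Now $u$ is unchanged and $r$ falls by one, so $\Psi$ increases by at most $R/u$.

Since $R\le Z$ and $u\ge r$, the expected increase of $\Psi$ is at most

$$\frac{B+\eta}Z\cdot\frac Ru\le\frac{B+\eta}r.$$

We take expectations, apply Inequality 5, and sum over $r=k-1,\dots,1$. At the end of the run this gives

$$\mathbb E[R]\le H_{k-1}\big(4\Phi_{\mathrm{OPT}}(\mathcal X)+\mathbb E[\eta]\big).$$

The lemma now follows from Inequalities 4 and 5. ■

**Putting it all together – Proof of Theorem 1:** Write $H=H_{k-1}$. By Equation 2, $\mathbb E[\Phi_{\mathbf c_1}(\mathcal X)]=2\phi(\mathcal X)\le2\,\mathrm{AV}(\mathcal X)$. As $m\ge4H/\epsilon$,

$$H\,\mathbb E[\eta]\le H\sigma+\frac{2H}m\big(\sigma+2\,\mathrm{AV}(\mathcal X)\big)\le\left(H+\tfrac12\right)\sigma+\epsilon\,\mathrm{AV}(\mathcal X).$$

Lemma 4 and Equation 3 then yield

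$$\begin{aligned}\mathbb E[\Phi^{(\alpha)}_{\mathbf C}(\mathcal X)]&\le\left(H+\tfrac32\right)\sigma+4(1+H)\,\Phi_{\mathrm{OPT}}(\mathcal X)+\epsilon\,\mathrm{AV}(\mathcal X)\\&\le4(1+H)\,\Phi^{(\alpha)}_{\mathrm{OPT}}(\mathcal X)+\epsilon\,\mathrm{AV}(\mathcal X).\end{aligned}$$

Inequality 1 follows because $H\le1+\log k\le\log\frac{4k}\epsilon$.

**Complexity of the algorithm:** Computing $q$ takes $O(nd)$ time. To sample from it, lay intervals of lengths $q(\mathbf x)$ along $[0,1)$, and record in $O(n)$ time which interval contains each multiple of $1/n$. Every interval has length at least $1/(2n)$, so a uniform random number can then be located in $O(1)$ time. The algorithm draws fewer than $km$ points from $q$ and spends $O(kd)$ time on each. The total is $O(nd+mk^2d)$. For the second part of the theorem, $m=O(\frac1\epsilon\log\frac k\epsilon)$ when $k\ge2$, and no chain is run when $k=1$. ■

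**Remark 2** *One cannot sample with $\alpha=3/2$ and claim Inequality 1 for the unshifted cost. Take $k=2$, with $n-1$ points at $\mathbf v$ and one at $-\mathbf v$. Then $\Phi_{\mathrm{OPT}}(\mathcal X)=0$ and $\mathrm{AV}(\mathcal X)=2$. If $\mathbf c_1=\mathbf v$, then $q(-\mathbf v)\le3/n$. So $-\mathbf v$ is chosen with probability at most $(1+3m)/n$, and the expected unshifted cost tends to $2>2\epsilon$ as $n\to\infty$.*

## 4. Application to Euclidean k-means

For $\alpha=1$, Lemmas 2–4 use only the formula $\mathrm d(\mathbf x,\mathbf c)=\frac12\|\mathbf x-\mathbf c\|^2$. They therefore hold for arbitrary points and centers in $\mathbb R^d$, where Algorithm 1 is the algorithm of (Bachem et al., 2016). There $\mathbb E[\eta]=4\phi(\mathcal X)/m$, so for every chain length $m$,

$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)]\le4(1+H_{k-1})\,\Phi_{\mathrm{OPT}}(\mathcal X)+\frac{4H_{k-1}}m\,\phi(\mathcal X).$$

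## 5. Concluding Remarks

With the shift $\alpha=3/2$, the cost bound for SPKM-MCMC follows from the range of the dissimilarity alone. The same bound holds without the shift, and one potential argument proves it for all $\alpha\ge1$, with the Markov chain entering through a single inequality. The shift is therefore unnecessary for the analysis. By Remark 2, it should be dropped from the sampling when a guarantee on the cosine cost is wanted.

## References

David Arthur and Sergei Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, pages 1027–1035, 2007.

Olivier Bachem, Mario Lucic, S. Hamed Hassani, and Andreas Krause. Fast and provably good seedings for k-means. In *NIPS*, pages 55–63, 2016.

Haiyan Cai. Exact bound for the convergence of Metropolis chains. *Stochastic Analysis and Applications*, 18(1):63–71, 2000.

Sanjoy Dasgupta. Algorithms for k-means clustering. Lecture notes, CSE 291, University of California, San Diego, 2013.

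Inderjit S. Dhillon and Dharmendra S. Modha. Concept decompositions for large sparse text data using clustering. *Machine Learning*, 42(1/2):143–175, 2001.

Yasunori Endo and Sadaaki Miyamoto. Spherical k-means++ clustering. In *MDAI*, pages 103–114, 2015.

Haim Kaplan and David Naori. Tight bounds for k-median++ and improved bounds for k-means++. *arXiv:2611.18544*, 2026.

Haim Kaplan, David Naori, and Danny Raz. Almost tight bounds for online facility location in the random-order model. In *SODA*, 2023.

Jun S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6:113–119, 1996.

Konstantin Makarychev, Aravind Reddy, and Liren Shan. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020.

Kerrie L. Mengersen and Richard L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24(1):101–121, 1996.

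Rameshwar Pratap, Anup Deshmukh, Pratheeksha Nair, and Tarun Dutt. A faster sampling algorithm for spherical k-means. In *ACML*, PMLR 95, pages 343–358, 2018.

Aravind Reddy. The exact approximation ratio of k-means++. *arXiv:2611.14573*, 2026.

Poojan Shah, Shashwat Agrawal, and Ragesh Jaiswal. A new rejection sampling approach to k-means++ with improved trade-offs. *arXiv:2502.02085*, 2025.
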